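\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{mathtools}
\title{Self-equitability, iterated logarithms, and the\\ maximal information coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newenvironment{statement}[1]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MIC}{\mathit{MIC}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\maketitle

\begin{abstract}
Kinney and Atwal showed that the maximal information coefficient (MIC) is not ``self-equitable'' and violates the Data Processing Inequality: transforming a variable can raise the score of a relationship. Their examples do not say by how much. Here we determine the worst case, up to absolute constants, for the population value of MIC on relationships $y=f(x)+\eta$ with arbitrary $f$ and independent noise $\eta$. If the score is at most $m$, then as $m\to0$ the largest score obtainable by processing $x$ and $y$ separately is of order $m\log(1/m)$ for unimodal noise, $m\log\log(1/m)$ for log-concave noise, and $m\log\log\log(1/m)$ for Gaussian noise. For unrestricted noise it is 1. For uniform noise, processing never multiplies the score by more than 21. Each order is already attained by replacing $x$ with $f(x)$, so the same rates govern the failure of self-equitability. The upper bounds come from showing that MIC agrees, up to these factors, with a truncated form of mutual information that obeys the Data Processing Inequality exactly.
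\end{abstract}

\section*{Introduction}

Kinney and Atwal \cite{KA} consider what it should mean for a dependence measure $D$ to treat all functional forms alike. They call $D$ self-equitable if $D[x;y]=D[f(x);y]$ whenever $y$ depends on $x$ only through $f(x)$. This property follows from the Data Processing Inequality (DPI), which forbids a score to rise when a variable is passed through a function or a noisy channel. Mutual information has both properties. By means of toy examples and simulations, Kinney and Atwal show that the maximal information coefficient (MIC) of Reshef et al.\ \cite{R11} has neither.

How large can the failure be? MIC is used to rank relationships and to set aside those that score poorly. One would like to know whether a relationship with a low score could have received a high one had its variables been expressed differently. For arbitrary joint distributions it could: a fine checkerboard has a low score, and sorting its rows and columns produces a perfect one. Equitability, however, was introduced for noisy functional relationships, and for these the answer is not obvious. Reshef et al.\ \cite{R20} have stressed that equitability should be treated as a matter of degree, but to our knowledge the degree to which MIC is self-equitable has not been determined.

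Here we determine it, up to absolute constants, for the population value of MIC on relationships $y=f(x)+\eta$ with independent noise. No assumption is made about $f$ or about the distribution of $x$. The answer depends on the shape of the noise. A small score $m$ can be inflated by a factor of order $\log(1/m)$ if the noise is unimodal, $\log\log(1/m)$ if it is log-concave, and $\log\log\log(1/m)$ if it is Gaussian, and by no more. If the noise is uniform the factor is bounded. After recalling the definition of MIC and stating this result, we introduce a truncated mutual information that bounds the score of every processed version of a relationship. We then bound this quantity in terms of MIC for each of the four types of noise. Finally, we give examples showing that all of the rates are attained.

\section*{The maximal information coefficient}

We follow the notation of \cite{KA}, except that information is measured in nats. A \emph{binning} $Y$ of a real variable $y$ records which of $|Y|\ge2$ intervals, together partitioning the line, contains $y$. The population value of MIC is \cite{R16}
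\begin{equation}
\MIC[x;y]=\sup_{X,Y}\frac{I[X;Y]}{\ln\min(|X|,|Y|)},
\end{equation}
where $X$ and $Y$ range over all finite binnings of $x$ and $y$. All of our results concern this quantity.\footnote{The statistic computed from $N$ data points, on grids with at most $N^\alpha$ cells, converges in probability to this value when $0<\alpha<1/2$. See \cite{LJ}, which corrects an argument in \cite{R16}.} Refining the axis that has more bins costs nothing in the denominator. Hence, as shown in \cite{R16},
\begin{equation}
\MIC[x;y]=\max\big(M[x;y],\,M[y;x]\big),\qquad M[x;y]=\sup_Y\frac{I[x;Y]}{\ln|Y|}. \label{halves}
\end{equation}

Write $s=f(x)$ for the noiseless signal. When $x\leftrightarrow s\leftrightarrow y$ is a Markov chain, $I[x;Y]=I[s;Y]$ for every $Y$, and so $M[x;y]=M[s;y]$. Only the second term in Eq.~\ref{halves} can change when $x$ is replaced by $s$. In particular, $\MIC[x;y]\le m$ implies
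\begin{equation}
I[s;Y]\le m\ln|Y|\qquad\text{for every binning } Y. \label{budget}
\end{equation}
This is the only consequence of a low score that we will use.

\section*{The size of the violation}

\begin{statement}{Definition}
The \textbf{violation factor} of a class of noise densities, at level $m>0$, is
\begin{equation}
V(m)=\sup\frac{\MIC[w;z]}{m}.
\end{equation}
The supremum is over all Markov chains $w\leftrightarrow x\leftrightarrow y\leftrightarrow z$ of real variables for which $\MIC[x;y]\le m$ and $y=f(x)+\eta$. Here $f$ is measurable, and $\eta$ is independent of $x$ with a density in the class.
\end{statement}

If MIC satisfied DPI we would have $V(m)\le1$. In what follows, $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means that $a\lesssim b\lesssim a$.

\begin{statement}{Theorem}
For all $m$ below an absolute constant, the violation factor is as follows.
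\begin{center}
\begin{tabular}{ll}
\hline
Noise densities & Violation factor\\
\hline
all & $V(m)=1/m$\\
unimodal & $V(m)\asymp\ln(1/m)$\\
log-concave & $V(m)\asymp\ln\ln(1/m)$\\
Gaussian & $V(m)\asymp\ln\ln\ln(1/m)$\\
uniform on an interval & $\log_23\le V(m)\le21$\\
\hline
\end{tabular}
\end{center}
The bound of 21 holds for every $m>0$. All of the lower bounds hold already with $x$ uniform on $(0,1)$, $f$ a step function, $w=f(x)$, and $z=y$.
\end{statement}

The last sentence says that the worst violations of DPI are, up to constants, violations of self-equitability. The upper bounds control self-equitability in both directions, since $(x,y)$ is itself a processed version of the relationship $y=s+\eta$. With uniform noise, for instance, $\MIC[x;y]$ and $\MIC[f(x);y]$ are always within a factor of 21 of one another.

\section*{Truncated mutual information}

Mutual information bounds the score of every processed pair, because $\MIC[w;z]\le I[x;y]/\ln2$. This bound is too crude for our purposes. A very rare event can carry infinite information while having almost no effect on MIC. We therefore limit how much any one observation can contribute.

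Let $\E$ denote expectation under the joint distribution of $(s,y)$, and $\E_\otimes$ expectation under the product of its marginals. Let $P_s$ be the distribution of $y$ given $s$, let $P_*$ be the marginal distribution of $y$, and let $L(s,y)$ be the ratio of their densities. For a bin $B$ we similarly put $L(s,B)=P_s(B)/P_*(B)$. With $\phi(v)=v\ln v-v+1\ge0$, we have $I[s;y]=\E_\otimes\,\phi(L(s,y))$ and $I[s;Y]=\E_\otimes\,\phi(L(s,Y))$.

\begin{statement}{Definition}
For $T>1$, the \textbf{truncated mutual information} is
\begin{equation}
I_T[s;y]=\E_\otimes\,\phi_T(L),\qquad
\phi_T(v)=\begin{cases}\phi(v),&v\le T,\\ v\ln T-T+1,&v>T.\end{cases}
\end{equation}
\end{statement}

The function $\phi_T$ is convex, so $I_T$ is a Csisz\'ar divergence between the joint and product distributions and satisfies DPI in both variables \cite{Cs}.\footnote{For a general pair of variables, each unit of joint probability that is singular to the product distribution contributes $\ln T$. There is no such part when the noise has a density.}

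\begin{statement}{Lemma}
If $w\leftrightarrow x\leftrightarrow y\leftrightarrow z$ is a Markov chain and $T\ge7$, then
\begin{equation}
\MIC[w;z]\le2I_T[x;y]+1/T. \label{master}
\end{equation}
\end{statement}

To prove this, take binnings $W$ and $Z$, and suppose that $k=|W|\le|Z|$; the other case is symmetric. The density ratio of $(W,Z)$ is at most $1/p(W)$. Also $\phi(v)-\phi_{kT}(v)\le v\ln_+(v/kT)$, where $\ln_+u=\max(\ln u,0)\le u/e$. Therefore
\[
I[W;Z]-I_{kT}[W;Z]\le\sum_Wp(W)\ln_+\frac1{kT\,p(W)}\le\frac1{eT}.
\]
Next, $\phi_{kT}=\phi_T$ on $[0,1]$, and comparing derivatives on $[1,\infty)$ gives $\phi_{kT}\le(\ln kT/\ln T)\,\phi_T$. Applying DPI to $I_T$, we obtain
\[
\frac{I[W;Z]}{\ln k}\le\Big(\frac1{\ln2}+\frac1{\ln T}\Big)I_T[x;y]+\frac1{eT\ln2},
\]
which implies Eq.~\ref{master}. $\square$

In the next four sections we assume Eq.~\ref{budget} and set $T=1/m$. Since $I_T[x;y]=I_T[s;y]$, each upper bound in the Theorem reduces to a bound on $I_T[s;y]$. We will use four elementary facts. First,
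\begin{equation}
\phi_T(v)\le\phi(v)\qquad\text{and}\qquad\phi_T(v)\le1+v\ln\min(v,T). \label{crude}
\end{equation}
Second, $vg\le\phi(v)+e^g-1$ for all $v\ge0$ and real $g$. Thus for any nonnegative function $g(s,Y)$,
\begin{equation}
\E\,g\le I[s;Y]+\E_\otimes(e^g-1), \label{fenchel}
\end{equation}
and the same holds for any other pair of variables. Third, let $\pi(s)=\Pr(s'\ge s\mid s)$, where $s'$ is an independent copy of $s$. Then $\Pr(\pi(s)\le t)\le t$ for all $t>0$, so
\begin{equation}
\E\,\pi(s)^{-1/2}\le2. \label{tail}
\end{equation}
Fourth, suppose that the noise is additive and that 0 is a median of $s$. For any threshold $\theta$, the function $F(s)=P_s(y>\theta)$ is nondecreasing, so $F(0)$ is a median of $F(s)$. Pinsker's inequality and Eq.~\ref{budget} give $2\,\mathrm{Var}\,F(s)\le m\ln2$. A median lies within one standard deviation of the mean, and hence
\begin{equation}
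\E\,(F(s)-F(0))^2\le m\ln2. \label{median}
\end{equation}

\section*{Uniform noise costs a constant factor}

For uniform noise, three bins are enough to control $I_T$. We may assume $m\le1/7$, since MIC never exceeds 1. After rescaling and shifting, $\eta$ is uniform on $(0,1)$ and 0 is a median of $s$. Eq.~\ref{median} with $\theta=1/2$ gives $\Pr(|s|\ge1/2)\le3m$.

The density of $y$ is $r(y)=\Pr(y-1<s'<y)$. For fixed $y$ and an independently drawn signal, $L$ equals $1/r(y)$ with probability $r(y)$ and vanishes otherwise. The two bounds in Eq.~\ref{crude} therefore give
\begin{equation}
I_T[s;y]\le\E\ln\frac1{\max(r(y),\,m/e)}. \label{unif}
\end{equation}
Let $v_+(s)=P_s(y>1)$ and $v_-(s)=P_s(y<0)$. The event $0<y<1$ contributes to Eq.~\ref{unif} at most
\[
\int_0^1r\ln(1/r)\,dy\le\int_0^1(1-r)\,dy=\E v_++\E v_-.
\]
On the event $y>1$, the interval $(y-1,y)$ contains $[s,1/2)$, so $r(y)\ge\pi(s)-3m$. It follows that $\pi(s)\le10\max(r(y),m/e)$, and this event contributes at most $\E[v_+\ln(10/\pi)]$.

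Write $\Ent\,v=\E[v\ln(v/\E v)]$, and recall the duality inequality $\E[vg]\le\Ent\,v+\E v\,\ln\E e^g$, valid for $v\ge0$ \cite{BLM}. Taking $g=\frac12\ln(1/\pi)$ and using Eq.~\ref{tail}, we find
\[
\E[v_+\ln(1/\pi)]\le2\,\Ent\,v_++(\ln4)\,\E v_+.
\]
Because $v_+$ vanishes with probability at least $1/2$, Jensen's inequality also gives $(\ln2)\,\E v_+\le\Ent\,v_+$. The terms involving $v_+$ thus total at most
\[
\E v_++\E[v_+\ln(10/\pi)]\le\big(2+\log_2(40e)\big)\Ent\,v_+\le9\,\Ent\,v_+.
\]
The event $y<0$ is treated in the same way after the reflection $(s,y)\mapsto(-s,1-y)$.

Now let $Y$ have boundaries at 0 and 1. Then $I[s;Y]=\Ent\,v_++\Ent\,v_-+\Ent(1-v_+-v_-)$, and all three terms are nonnegative. Consequently
\[
I_T[s;y]\le9I[s;Y]\le9m\ln3\le10m,
\]
and Eq.~\ref{master} gives $\MIC[w;z]\le21m$. $\square$

\section*{Gaussian noise costs a triple logarithm}

From here on $m$ is small. Normalize so that $\eta$ is standard normal and 0 is a median of $s$. The normal distribution function satisfies $|\Phi(s)-1/2|\ge0.34\min(|s|,1)$, so Eq.~\ref{median} yields
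\begin{equation}
\E\min(s^2,1)\le6m. \label{small}
\end{equation}
In particular, $P_*$ is at least $1-6m$ times the average of $P_{s'}$ conditional on $|s'|\le1$. By convexity, the Kullback--Leibler divergence of $P_s$ from $P_*$ is therefore at most
\[
-\ln(1-6m)+\E\big[\tfrac12(s-s')^2\;\big|\;s,\ |s'|\le1\big]\lesssim m+s^2.
\]
By Eq.~\ref{crude}, the contribution of a fixed $s$ to $I_T$ is bounded both by this divergence and by $1+\ln T$. Writing $\tau(s)=\min(s^2,\ln T)$, we conclude that
\begin{equation}
I_T[s;y]\lesssim m+\E\,\tau(s). \label{gauss}
\end{equation}

To bound $\E\,\tau$ it suffices to record the order of magnitude of $y$. Let $J$ be the least positive integer with $4^J\ge\ln T$, and let $Y$ have boundaries $\pm2,\pm4,\dots,\pm2^J$. Fix $s\ge2$, and let $a$ be the largest boundary not exceeding $s$. Then $a^2\ge\tau(s)/4$ and $P_s(y>a)\ge1/2$, whereas
\[
P_*(y>a)\le6m+\Pr(\eta>a-1)\le6m+e^{-a^2/8}\le7e^{-\tau(s)/32}.
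\]
The event $y>a$ is determined by $Y$. The divergence between the binned versions of $P_s$ and $P_*$ is thus at least
\[
P_s(y>a)\ln\frac1{P_*(y>a)}-\ln2\ \ge\ \frac{\tau(s)}{64}-2.
\]
The same holds for $s\le-2$. These binned divergences are nonnegative and average to $I[s;Y]$. Eq.~\ref{small} shows that both $\Pr(|s|\ge2)$ and the contribution of $|s|<2$ to $\E\,\tau$ are $\lesssim m$. Hence
\[
\E\,\tau(s)\lesssim I[s;Y]+m\lesssim m\ln(2J+1).
\]
Since $J\lesssim\ln\ln T$, Eq.~\ref{gauss} gives $I_T[s;y]\lesssim m\ln\ln\ln(1/m)$. $\square$

\section*{Log-concave noise costs a double logarithm}

The translates of a log-concave density have a monotone likelihood ratio \cite{Ka}, which means that
\begin{equation}
L(s,y)\,L(s',y')\ge L(s,y')\,L(s',y)\qquad\text{whenever } s\le s',\ y\le y'. \label{mlr}
\end{equation}
We use nothing else about the noise. The upper bound therefore also holds for noise whose distribution depends on $f(x)$, provided the conditional densities of $y$ satisfy Eq.~\ref{mlr}.

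We begin with a consequence of Eq.~\ref{budget}. Take two events, one determined by $s$ and the other stating that $y$ lies in a given interval. Call them $E$ and $E'$, in either order. Then
\begin{equation}
\Pr(E)\ge\tfrac12\ \text{ and }\ \Pr(E')\ge9m\qquad\Longrightarrow\qquad\Pr(E\mid E')\ge\tfrac14. \label{quarter}
\end{equation}
Otherwise Pinsker's inequality would make the mutual information between the two events at least $9m\cdot2(1/4)^2$. This exceeds $m\ln3$, the most that three bins can carry.

Let $J$ be the largest integer with $2^{-J}\ge9m$. Let $Y$ have boundaries at the quantiles of $y$ of levels $2^{-j}$ and $1-2^{-j}$, for $j=1,\dots,J$. There are $2J$ bins, each of probability at least $9m$. The probabilities of adjacent bins differ by a factor of at most 2, and each of the two outermost bins has probability less than $18m$. We will show that
\begin{equation}
I_T[s;y]\lesssim I[s;Y]+m. \label{lc}
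\end{equation}
Since $I[s;Y]\le m\ln(2J)$, this gives $I_T[s;y]\lesssim m\ln\ln(1/m)$.

Consider first the inner bins. Let $s_0$ be a median of $s$, and put $a(y)=\Pr(s\le s_0\mid y)$ and $a(B)=\Pr(s\le s_0\mid y\in B)$. By Eq.~\ref{quarter}, $a(B)\ge1/4$ for every bin. Integrating Eq.~\ref{mlr} over all values of the smaller signal up to $s_0$ gives
\begin{equation}
L(s,y')\,a(y)\ge L(s,y)\,a(y')\qquad\text{whenever } s\ge s_0,\ y\le y'. \label{ratio}
\end{equation}
Integrating again over $s>s_0$ shows that $a(y)$ is nonincreasing. Let $B$ be an inner bin, with lower neighbor $B^-$ and upper neighbor $B^+$, and set $\lambda_B=a(B^-)/a(B^+)\in[1,4]$. Average Eq.~\ref{ratio} once with its lower point ranging over $B^-$, and once with its upper point ranging over $B^+$. As $a(B^+)\le a(y)\le a(B^-)$ on $B$, this gives
\[
L(s,B^-)/\lambda_B\ \le\ L(s,y)\ \le\ \lambda_B\,L(s,B^+)\qquad\text{for } s\ge s_0,\ y\in B.
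\]
The unbinned ratio is thus trapped between its binned neighbors. Now $\phi$ is convex, and $\phi(\lambda v)\lesssim\phi(v)+(\lambda-1)^2$ for $1/4\le\lambda\le4$.\footnote{For $v\le8$ we have $\phi(\lambda v)\le(\lambda v-1)^2\lesssim(v-1)^2+(\lambda-1)^2$ and $(v-1)^2\lesssim\phi(v)$. For $v>8$ we have $\phi(\lambda v)\lesssim v\ln v\lesssim\phi(v)$.} It follows that
\[
\phi(L(s,y))\lesssim\phi(L(s,B^-))+\phi(L(s,B^+))+\big(a(B^-)-a(B^+)\big)^2.
\]
We integrate this against the product distribution, over $s\ge s_0$ and all inner bins. Adjacent bins have comparable probabilities, so the first two terms contribute $\lesssim I[s;Y]$. So does the third, because Pinsker's inequality gives
\[
2\sum_BP_*(B)\big(a(B)-\Pr(s\le s_0)\big)^2\le I[s;Y].
\]
Reversing both axes preserves Eq.~\ref{mlr} and deals with $s\le s_0$. The inner bins therefore contribute $\lesssim I[s;Y]$ to $I_T$.

Next consider the top bin $B$. Fix $s$ and $y\in B$, and let $H$ be the half-line below the median of $P_*$. For $s'\ge s$ and $y'\in H$, Eq.~\ref{mlr} reads $L(s,y')L(s',y)\ge L(s,y)L(s',y')$. Integrating over such $s'$ and $y'$ against the product distribution gives
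\[
1\ge L(s,y)\,\Pr(s'\ge s,\ y'\in H),
\]
where $(s',y')$ now has the joint distribution. If $\pi(s)\ge9m$, Eq.~\ref{quarter} shows that this probability is at least $\pi(s)/4$, so $L(s,y)\le4/\pi(s)$. If $\pi(s)<9m$, then $T<9/\pi(s)$. In both cases $\min(L,T)\le9/\pi(s)$. By Eq.~\ref{crude}, the contribution of $B$ to $I_T$ is at most
\[
P_*(B)+\E\big[\mathbf 1_{y\in B}\ln(9/\pi(s))\big]\le(3+\ln9)\,P_*(B)+2I[s;Y].
\]
The last step uses Eq.~\ref{fenchel} with $g=\frac12\mathbf 1_{y\in B}\ln(1/\pi(s))$, together with Eq.~\ref{tail}. The bottom bin is symmetric. Since $P_*(B)<18m$, Eq.~\ref{lc} follows. $\square$

\section*{Unimodal noise costs a single logarithm}

After a shift, the noise density $p$ is nondecreasing on the negative axis and nonincreasing on the positive axis. In particular $p(t)\le1/|t|$. Likelihood ratios may now oscillate, so the preceding argument does not apply. We will instead find a binning $Y$ such that
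\begin{equation}
\ln|Y|\lesssim\ln(1/m)\qquad\text{and}\qquad\E_\otimes\big|L(s,y)-L(s,Y)\big|\lesssim m. \label{suff}
\end{equation}
This is enough. Given $v,\bar v\ge0$, let $g$ be $\ln v$ clipped to the interval $[-\ln T,\ln T]$. Then
\[
\phi_T(v)\le vg-(e^g-1)+1/T\le\phi(\bar v)+|v-\bar v|\ln T+1/T.
\]
Taking $v=L(s,y)$ and $\bar v=L(s,Y)$, Eqs.~\ref{budget} and \ref{suff} give $I_T[s;y]\lesssim m\ln(1/m)$. We prove Eq.~\ref{suff} in three steps, writing $\|\cdot\|$ for the $L^1$ norm of a signed measure.

\emph{First we reduce to finitely many signal values.} Let $n=\lceil m^{-2}\rceil$. Using quantiles of $s$, choose at most $n$ cut points so that each open interval in their complement has $s$-probability at most $1/n$. Let $\beta$ be the probability that $s$ and $y$ lie in the same one of these intervals. Under the product distribution this event has probability at most $1/n$. Bin $y$ at the cut points, and apply Eq.~\ref{fenchel} with $g$ equal to $\ln(1/m)$ times the indicator of the event. This gives $\beta\ln(1/m)\le m\ln(n+1)+m$, and so $\beta\lesssim m$.

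For any two signal values $s$ and $s'$, unimodality implies that the smaller of their two densities has integral at least $\Pr(|\eta|>|s-s'|)$. If both values lie in an interval $G$, it follows that
\[
\|P_s-P_{s'}\|\le2\Pr(|\eta|\le|s-s'|)\le2P_s(G)+2P_{s'}(G).
\]
The second inequality holds because a shift of size at most $|s-s'|$ leaves at least one of the two points in $G$. Average this over $s$ and $s'$ drawn independently within each of our intervals, and then fix a value of $s'$ in each interval that does at least as well as the average. Let each cut point represent itself. We obtain a map $s\mapsto r(s)$, with values in a set $\mathcal R$ of at most $2n+1$ points, for which
\begin{equation}
\E\,\|P_s-P_{r(s)}\|\le4\beta\lesssim m. \label{reps}
\end{equation}

\emph{Second we treat one pair of signal values.} For $r,r'\in\mathcal R$ and a bin $B$, define
\[
e_B(r,r')=\min\big(P_r(B),P_{r'}(B)\big)\,\big\|P_r(\cdot\mid B)-P_{r'}(\cdot\mid B)\big\|,
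\]
with value 0 if the minimum vanishes. Suppose that $d=r'-r>0$ and that $q\ge2$ is an integer. We claim that
\begin{equation}
\sum_Be_B(r,r')\le24/q \label{pair}
\end{equation}
for any binning whose boundaries include all points $r+jd/q^2$, with $j$ an integer, in the window $[r-qd,\,r'+qd]$. There are three kinds of bins.
\begin{itemize}
\item For bins outside the window we use $e_B\le2\int_B|p(y-r)-p(y-r')|\,dy$. To the right of the window the difference has constant sign, and its absolute integral is $\Pr(qd<\eta<(q+1)d)\le1/q$. The left side is similar. These bins contribute at most $4/q$.
\item For bins within $d/q$ of $r$ we use $e_B\le2P_{r'}(B)$. The density of $P_{r'}$ is at most $2/d$ there, so these bins contribute at most $8/q$. The same holds for bins within $d/q$ of $r'$.
\item Each remaining bin has length at most $d/q^2$. Comparing both conditional distributions with the uniform distribution on $B$, we see that $e_B$ is at most $d/q^2$ times the sum of the oscillations of the two densities on $B$. By monotonicity, the oscillations of either density over these bins sum to at most $p(d/q)+p(-d/q)\le2q/d$. These bins contribute at most $4/q$.
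\end{itemize}
This proves Eq.~\ref{pair}.

\emph{Third we combine the pairs.} Take $q=\lceil(2n+1)/m\rceil$, and let $Y$ use the boundaries required by all pairs in $\mathcal R$. Then $|Y|\lesssim n^2q^3\lesssim m^{-13}$. For each bin $B$, let $r_B\in\mathcal R$ maximize $P_r(B)$, and put $\rho_B=P_{r_B}(\cdot\mid B)$. If the maximum is 0, let $\rho_B$ be any distribution on $B$. The linear map $\mu\mapsto\tilde\mu=\sum_B\mu(B)\rho_B$ does not increase $L^1$ norms. For each $r\in\mathcal R$, Eq.~\ref{pair} gives
\[
\|P_r-\tilde P_r\|=\sum_Be_B(r,r_B)\le\sum_{r'\in\mathcal R}\sum_Be_B(r,r')\le24m.
\]
Together with Eq.~\ref{reps}, this shows that $\E\|P_s-\tilde P_s\|\lesssim m$. By convexity, $\|P_*-\tilde P_*\|\lesssim m$ as well. Finally,
\[
\E_\otimes\big|L(s,y)-L(s,Y)\big|=\E\,\Big\|P_s-\sum_BP_s(B)P_*(\cdot\mid B)\Big\|\le\E\|P_s-\tilde P_s\|+\|\tilde P_*-P_*\|\lesssim m.
\]
This establishes Eq.~\ref{suff}, and with it the last of the upper bounds. $\square$

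\section*{Toy examples}

We now prove the lower bounds. In every example $s$ takes finitely many values and is not independent of $y$. The first step is to hide the signal from the $x$ axis.

Let $x$ be uniform on $(0,1)$. Let $f$ be a step function of period $1/n$ that reproduces the distribution of $s$ within each period. The index $i$ of the period containing $x$ is independent of $(s,y)$, and a binning $X$ is constant on all but at most $|X|-1$ periods. Therefore
\begin{equation}
I[X;y]\le I[X;y\mid i]\le\min(|X|/n,\,1)\,I[s;y]. \label{period}
\end{equation}
We also have the elementary bound
\begin{equation}
\sup_{k\ge2}\frac{\min(k,K)}{\ln k}\le\frac{2K}{\ln K}\qquad\text{for } K\ge3. \label{elem}
\end{equation}
Hence $M[y;x]\to0$ as $n\to\infty$. For large $n$, Eq.~\ref{halves} gives
\begin{equation}
\MIC[x;y]=M[s;y]. \label{hide}
\end{equation}
We always choose $f$ in this way.\footnote{The same orders are attained with smooth $f$. Smoothing the steps on a set of small measure changes the distributions of $(x,y)$ and $(f(x),y)$ only slightly in total variation, and MIC is continuous in that metric \cite{R16}.} It remains to find signals for which $\MIC[s;y]$ is much larger than $M[s;y]$.

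\paragraph{Unrestricted noise.}
Let $s$ be 0 or 1 with equal probability, and let $\eta$ be uniform on the union of the intervals $[2j,2j+1]$ for $0\le j<K$. Then $y$ determines $s$, so $\MIC[s;y]=1$. On the other hand, $y$ is uniform on $(0,2K)$, and $s$ is a periodic function of $y$ with $K$ periods. The argument for Eq.~\ref{period} gives $M[s;y]\lesssim1/\ln K$, which is below $m$ for large $K$. Thus $V(m)=1/m$.

\paragraph{Uniform noise.}
Let $s$ be 0 or $\epsilon$ with equal probability, and let $\eta$ be uniform on $(0,1)$. This is an erasure channel that reveals $s$ with probability $\epsilon$, so $I[s;y]=\epsilon\ln2$ and $\MIC[s;y]=\epsilon$. Three bins retain all of the information. As $\epsilon\to0$, a two-valued function of the output retains at most a fraction $1/2+o(1)$ of it (Section III-A of \cite{BNOP}). For small $\epsilon$ we therefore have $M[s;y]=\epsilon/\log_23$, and so $V(m)\ge\log_23$.

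\medskip
The other three examples share one mechanism: the information is spread over about $K$ places on the $y$ axis, and each bin recovers only one share. Precisely, we will find continuous functions $u$ and $K$ of a small parameter $\epsilon$ such that
\begin{equation}
I[s;y]\asymp\MIC[s;y]\asymp uK,\qquad I[s;Y]\lesssim u\,|Y|\quad\text{for every } Y. \label{scheme}
\end{equation}
Eqs.~\ref{elem} and \ref{hide} then give $\MIC[x;y]\le CuK/\ln K$. In each example the right side tends to 0 with $\epsilon$, so for any small $m$ we can choose $\epsilon$ to make it equal $m$. This yields
\begin{equation}
V(m)\gtrsim\ln K,
\end{equation}
and in each example $\ln(1/\epsilon)\asymp\ln(1/m)$.

When $s$ is 0 or $\epsilon$ with equal probability, $\MIC[s;y]=I[s;y]/\ln2$. The entropy of a coin with bias $1/2+t$ falls short of $\ln2$ by an amount $\asymp t^2$, and so
\begin{equation}
I[s;Y]\asymp\sum_B\frac{(P_0(B)-P_\epsilon(B))^2}{P_0(B)+P_\epsilon(B)}. \label{lecam}
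\end{equation}
The corresponding integral of densities gives $I[s;y]$. We use this signal in the next two examples.

\paragraph{Unimodal noise.}
Let the noise have the staircase density $p(t)=c\,e^{-\epsilon\lfloor|t|\rfloor}$, where $c\asymp\epsilon$. The densities of $P_0$ and $P_\epsilon$ agree outside the set $E=\bigcup_{j\ne0}(j,j+\epsilon)$, and on $E$ their ratio is $e^{\pm\epsilon}$. Since $P_0(E)\asymp\epsilon$, we have $I[s;y]\asymp\epsilon^3$.

The term of Eq.~\ref{lecam} belonging to a bin $B$ is $\lesssim\epsilon^2P_0(B\cap E)^2/P_0(B)$. If $B$ has length at most 2, then $P_0(B\cap E)\lesssim\epsilon^2$ and the term is $\lesssim\epsilon^4$. A longer bin can be cut into pieces of length between 1 and 2, on each of which the density varies by a bounded factor. Then $P_0(B\cap E)\lesssim\epsilon P_0(B)$, and the term is again $\lesssim\epsilon^4$. So Eq.~\ref{scheme} holds with $u=\epsilon^4$ and $K=1/\epsilon$, and $V(m)\gtrsim\ln(1/m)$.

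\paragraph{Log-concave noise.}
Let the noise have the triangular density $p(t)=\max(1-|t|,0)$. The densities of $P_0$ and $P_\epsilon$ differ by at most $\epsilon$ everywhere, and by exactly $\epsilon$ on $(-1+\epsilon,0)$ and on $(\epsilon,1)$. Hence
\[
I[s;y]\asymp\epsilon^2\int_\epsilon^1\frac{dt}t=\epsilon^2\ln(1/\epsilon).
\]
For a bin $B=(a,b)$, the derivative of $P_t(B)$ with respect to the shift $t$ satisfies
\[
\big(p(a-t)-p(b-t)\big)^2\le\big|p(a-t)^2-p(b-t)^2\big|\le2P_t(B),
\]
because $|(p^2)'|\le2p$. Thus $\sqrt{P_t(B)}$ has Lipschitz constant at most $1/\sqrt2$. Each term of Eq.~\ref{lecam} is therefore at most $2\big(\sqrt{P_0(B)}-\sqrt{P_\epsilon(B)}\big)^2\le\epsilon^2$. So Eq.~\ref{scheme} holds with $u=\epsilon^2$ and $K=\ln(1/\epsilon)$, and $V(m)\gtrsim\ln\ln(1/m)$.

\paragraph{Gaussian noise.}
Here the many scales come from the signal. Let $\eta$ be standard normal, and let $J$ be the largest integer with $4^J\le\ln(1/\epsilon)$. Let $s=2^j$ with probability $\epsilon4^{-j}$ for $j=1,\dots,J$, and let $s=0$ otherwise. Then $I[s;y]\le\E s^2/2=\epsilon J/2$.

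The indicator $S$ of the event $s>0$ is a binning of $s$ with two bins. Apply Eq.~\ref{fenchel} to the pair $(S,y)$, with $g=S\min(y^2,4^J)/4$. Since $y\ge s$ with probability $1/2$ for each value of $s$, we have $\E g\ge\epsilon J/8$. Also $\E_\otimes(e^g-1)\le\epsilon(\sqrt2+\epsilon\cdot\epsilon^{-1/4})\le3\epsilon$. Hence $I[S;y]\ge\epsilon J/8-3\epsilon$, and $\MIC[s;y]\asymp I[s;y]\asymp\epsilon J$.

Now let $Y$ be any binning. If a bin $B$ has lower endpoint $\theta$ and $s>0$, the monotone likelihood ratio gives
\[
\ln\frac{P_s(B)}{P_0(B)}\le\ln\frac{P_s(y>\theta)}{P_0(y>\theta)}\le\ln\frac1{1-\Phi(\theta)}\lesssim1+\max(\theta,0)^2.
\]
Mutual information is at most the average divergence from any fixed distribution. Taking that distribution to be the binned $P_0$, and summing over the positive boundaries $\theta$ of $Y$, we get
\[
I[s;Y]\lesssim\epsilon+\sum_{\theta>0}\theta^2\Pr(s>0,\ y\ge\theta).
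\]
Each probability is at most $\Pr(s\ge\theta/2)+\epsilon\Pr(\eta\ge\theta/2)\lesssim\epsilon/\theta^2$. Thus $I[s;Y]\lesssim\epsilon|Y|$. So Eq.~\ref{scheme} holds with $u=\epsilon$ and $K=\ln\ln(1/\epsilon)\asymp J$, and $V(m)\gtrsim\ln\ln\ln(1/m)$. This completes the proof of the Theorem. $\square$

\section*{Discussion}

The upper bounds also say what MIC measures. Define
\[
D[x;y]=\inf_{T\ge7}\big(2I_T[x;y]+1/T\big).
\]
This quantity is symmetric, satisfies DPI, and vanishes only under independence. Eq.~\ref{master} shows that $\MIC\le D$ for every joint distribution. For relationships with one of our four types of noise and a small score, we have shown that $D$ exceeds MIC by at most the factor in the Theorem. No self-equitable measure can follow MIC more closely in order of magnitude, since it must assign a single value to $(x,y)$ and $(f(x),y)$ in each toy example. Reshef et al.\ \cite{R16} describe MIC as a smoothed mutual information, on the grounds of its continuity. The comparison with $D$ gives that description a quantitative form.

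The closest earlier result we know of is due to Bhatt et al.\ \cite{BNOP}, who study quantization rather than MIC. They prove that for a binary signal with small mutual information $I$, of order $\log(1/I)$ output levels suffice to retain a fixed fraction of $I$, and that this many can be necessary. The special case of our log-concave upper bound in which $f$ takes two values follows from their theorem. Spreading information over many scales to defeat a quantizer is also an idea found in their examples. Their bounds deteriorate as the number of signal values grows, and they show that for general channels this is unavoidable. Truncation, combined with the shape of the noise, is what lets us treat arbitrary signals. Eq.~\ref{fenchel} is the variational bound used by Nguyen et al.\ \cite{NWJ}, and clipped density ratios have been used for estimating mutual information by Song and Ermon \cite{SE}.

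Much of the debate that followed \cite{KA} concerned equitability with respect to $R^2$ \cite{MMM,R20}, which our results do not address. Other work has produced measures that satisfy DPI exactly in the predictor variable \cite{SDS,ALFT}. The quantity $M[x;y]$ in Eq.~\ref{halves} is of this kind, and it is what prevents MIC from collapsing when $f$ oscillates. Distance correlation \cite{SR}, which Kinney and Atwal also note is not self-equitable, has no such protection. In our uniform noise example, $(x,y)$ is bounded and converges in distribution to an independent pair as the period of $f$ shrinks. Its distance correlation therefore tends to 0, while that of $(f(x),y)$ stays fixed.

Our results have limits. They concern the population value of MIC, and a finite sample may be too small to resolve a rapidly oscillating $f$. They do not cover noise added to $x$. The rates describe weak relationships, and except for uniform noise we have not computed the constants. They are also worst cases over each class: the log-concave and Gaussian examples use one fixed noise density, but the unimodal and unrestricted examples let the density depend on $m$. The best constant for uniform noise, which lies between $\log_23$ and 21, remains to be found.

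Within these limits, the objection raised by Kinney and Atwal can now be given a size. The ratio of $\MIC[f(x);y]$ to $\MIC[x;y]$ is unbounded even for Gaussian noise. Yet for every unimodal noise distribution it is at most logarithmic in the reciprocal of the score, so a relationship of this kind with a sufficiently low MIC keeps a low MIC however its variables are processed.

\begin{thebibliography}{99}

\bibitem{KA} J.~B. Kinney and G.~S. Atwal, ``Equitability, mutual information, and the maximal information coefficient,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~111, pp.~3354--3359, 2014. arXiv:1301.7745.

\bibitem{R11} D.~N. Reshef, Y.~A. Reshef, H.~K. Finucane, S.~R. Grossman, G.~McVean, P.~J. Turnbaugh, E.~S. Lander, M.~Mitzenmacher, and P.~C. Sabeti, ``Detecting novel associations in large data sets,'' \emph{Science}, vol.~334, pp.~1518--1524, 2011.

\bibitem{R20} Y.~A. Reshef, D.~N. Reshef, P.~C. Sabeti, and M.~Mitzenmacher, ``Equitability, interval estimation, and statistical power,'' \emph{Statist. Sci.}, vol.~35, 2020. arXiv:1505.02212.

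\bibitem{R16} Y.~A. Reshef, D.~N. Reshef, H.~K. Finucane, P.~C. Sabeti, and M.~Mitzenmacher, ``Measuring dependence powerfully and equitably,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016. arXiv:1505.02213.

\bibitem{LJ} J.~Lazarsfeld and A.~Johnson, ``Consistency of the maximal information coefficient estimator,'' arXiv:2107.03836, 2021.

\bibitem{Cs} I.~Csisz\'ar, ``Information-type measures of difference of probability distributions and indirect observations,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, pp.~299--318, 1967.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, ch.~4. Oxford University Press, 2013.

\bibitem{Ka} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.

\bibitem{BNOP} A.~Bhatt, B.~Nazer, O.~Ordentlich, and Y.~Polyanskiy, ``Information-distilling quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021. arXiv:1812.03031.

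\bibitem{NWJ} X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan, ``Estimating divergence functionals and the likelihood ratio by convex risk minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~5847--5861, 2010.

\bibitem{SE} J.~Song and S.~Ermon, ``Understanding the limitations of variational mutual information estimators,'' in \emph{International Conference on Learning Representations}, 2020.

\bibitem{MMM} B.~Murrell, D.~Murrell, and H.~Murrell, ``$R^2$-equitability is satisfiable,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~111, p.~E2160, 2014.

\bibitem{SDS} C.~Strothmann, H.~Dette, and K.~F. Siburg, ``Rearranged dependence measures,'' arXiv:2201.03329, 2022.

\bibitem{ALFT} J.~Ansari, P.~B. Langthaler, S.~Fuchs, and W.~Trutschnig, ``Quantifying and estimating dependence via sensitivity of conditional distributions,'' arXiv:2308.06168, 2023.

\bibitem{SR} G.~J. Sz\'ekely and M.~L. Rizzo, ``Brownian distance covariance,'' \emph{Ann. Appl. Stat.}, vol.~3, pp.~1236--1265, 2009.

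\end{thebibliography}
\end{document}
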